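\documentclass[prl,onecolumn,amsmath,amssymb,10pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Coulomb-gas dynamics gives the whole profile of the critical half-line KPZ equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the law of the whole height profile of the half-line Kardar--Parisi--Zhang (KPZ) equation at any fixed time, for the critical boundary parameter $-1/2$ and narrow wedge data at the wall. The exponentiated height is a weighted sum of exponentials of the particles of an infinite Coulomb gas. At the wall, the particles form the GOE Airy point process and the weights are squares of real Gaussians. As the distance from the wall grows, the particles follow Dyson's $\beta=2$ Brownian motion and the weights follow an eigenvector flow. The known GOE identity is the value of this representation at the wall. We deduce an exact description of the profile conditioned on a Gumbel-smoothed lower-tail event at the wall. We also show that at long times, on compact sets of the KPZ scale, the profile is the top particle plus one independent random constant, up to an error exponentially small in the top gap. The proof rests on a product of random symplectic matrices in which the KPZ equation and the gas are both present. It uses no previously known formula for the KPZ equation.
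\end{abstract}

\maketitle

The Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ} and the spectral edge of a large random matrix have no visible ingredient in common, yet exact identities tie them together. For narrow wedge data on the line, the Laplace transform of the exponentiated height at one point is a multiplicative average over the Airy point process of the Gaussian unitary ensemble (GUE) \cite{ACQ,BG}. On the half-line with a critical wall, the height at the wall is tied in the same way to the Gaussian orthogonal ensemble (GOE) \cite{BBCW,Parekh}. Corwin, Ghosal, Krajenbrink, Le Doussal and Tsai \cite{CGKLT} treated these point processes as Coulomb gases and derived the lower-tail rate functions from electrostatics. Tsai later proved those rate functions \cite{Tsai}, and Zhong proved a large deviation principle for the gas \cite{Zhong}.

In these works the gas is a device for computing one marginal. Gorin and Sodin \cite{GS} rewrote that marginal as a randomly weighted sum over the particles, and asked for a more direct relation between random matrices and the KPZ equation. One would like to know where the gas comes from and how much of the interface it describes.

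We address these questions for the half-line equation in Hopf--Cole form,
\begin{equation}\label{SHE}
\partial_tZ=\tfrac12\partial_x^2Z+Z\xi\quad(x\ge0),\qquad \partial_xZ(t,0)=-\tfrac12Z(t,0),\qquad Z(0,\cdot)=\delta_0 .
\end{equation}
Here $\xi$ is a standard space-time white noise, $\delta_0$ has unit mass on $[0,\infty)$, and $Z$ is the mild solution, which is continuous and positive for $t>0$ \cite{CS,Parekh}. Put
\[
\cH(t,x)=\log Z(t,x)+t/24,\qquad \tau=(t/2)^{1/3}.
\]
The time variable of \cite{CGKLT} is $\tau^3$.

At the wall, the one-point law is now known for general boundary parameters \cite{KLD,IMS}. Much less is known at $x>0$. There are moment formulas \cite{BC}, but the moments grow too fast to identify the law. The rescaled profile is tight at long times \cite{DS}. Its expected limit is understood through zero-temperature models \cite{SI,BBCS,DY,DZ}. To our knowledge, even the one-point law of \eqref{SHE} at $x>0$ has not been described at finite time.

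This Letter (i) expresses the entire process $x\mapsto Z(t,x)$ through the GOE gas and its Dyson evolution, (ii) draws consequences for the lower tail and for long times, and (iii) explains the appearance of the GOE by means of a finite matrix model. Complete proofs are in the Supplementary Material below.

\smallskip
\noindent{\bf The gas and its weights.}
Let $M_n$ be an $n\times n$ GOE matrix whose off-diagonal entries have variance $n^{1/3}$. Let $H_n(y)$ be an independent Hermitian Brownian motion whose entries have mean square $y$. Write $\lambda_i$ for the $i$-th largest eigenvalue, and define
\begin{equation}\label{gas}
\ba_i(y)=\lim_{n\to\infty}\big[\lambda_i(M_n+H_n(y))-2n^{2/3}-n^{1/3}y\big],\qquad i\ge1,\ y\ge0 .
\end{equation}
The limit holds in law, locally uniformly in $y$. The curves are continuous and never meet, and $\ba(0)$ is the GOE Airy point process. This is the orthogonal--unitary transition at the soft edge \cite{PM,FNH}. The properties of it that we need are proved in Section C.

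Independently of $\ba$, let $g_1(0),g_2(0),\dots$ be independent standard \emph{real} Gaussians. Let $H_{ij}=\overline{H_{ji}}$, $i<j$, be further independent complex Brownian motions with $\E|H_{ij}(y)|^2=y$. The weights are $|g_i|^2$, where
\begin{equation}\label{flow}
\dd g_i=\sum_{j\ne i}\gamma_{ij}\,g_j\,\dd H_{ij}-\frac12\sum_{j\ne i}\gamma_{ij}^2\,g_i\,\dd y,\qquad
\gamma_{ij}=\frac{\tau}{2\sinh\big(\tau(\ba_i-\ba_j)/2\big)} .
\end{equation}
This is an infinite version of the eigenvector flow of Brownian motion on positive matrices, cf.\ \cite{NRW,BY}.

\begin{theorem}\label{main}
Fix $t>0$. For almost every $\ba$, the system \eqref{flow} has a unique continuous adapted solution whose second moments, given $\ba$, are bounded uniformly in $i$ and locally uniformly in $y$. The solution of \eqref{SHE} satisfies
\begin{equation}\label{id}
\Big(e^{\cH(t,\tau^2y)}\Big)_{y\ge0}\ \overset{\rm law}{=}\ \Big(2\sum_{i=1}^\infty|g_i(y)|^2\,e^{\tau\ba_i(y)}\Big)_{y\ge0},
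\end{equation}
where the series almost surely converges locally uniformly.
\end{theorem}

At $y=0$, \eqref{id} is the form given in \cite{GS} to the identity of \cite{BBCW,Parekh}. Integrating over $g(0)$ yields
\[
\E\exp\big(-\tfrac14e^{\cH(t,0)+s\tau}\big)=\E\prod_{i}\big(1+e^{\tau(\ba_i(0)+s)}\big)^{-1/2}.
\]
Our argument does not use this identity, and so gives a new proof of it.

\smallskip
\noindent{\bf Lower tail and long times.}
Realize $\cH(t,\cdot)$ through the right side of \eqref{id}. The pushed Coulomb gas of \cite{CGKLT} then becomes the boundary value of the conditioned interface.

\begin{corollary}\label{tail}
Let $G$ be an independent standard Gumbel variable, let $r\in\R$, and condition on $\cH(t,0)+G\le r$. The law of $\ba(0)$ is then reweighted by $\prod_i(1+4e^{\tau\ba_i(0)-r})^{-1/2}$. Given $\ba(0)$, the $g_i(0)$ are independent centered real Gaussians with variances $(1+4e^{\tau\ba_i(0)-r})^{-1}$. The evolution in $y$ from these initial values is unchanged.
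\end{corollary}

Indeed, given everything but $G$, the event has probability $\exp(-2\sum_ig_i(0)^2e^{\tau\ba_i(0)-r})$. This depends only on the initial values, and the Gaussian integral gives the stated laws.

As $\tau\to\infty$ the rates in \eqref{flow} vanish exponentially, so the weights freeze.

\begin{corollary}\label{long}
Fix $L>0$ and let $\Gamma=\min_{0\le y\le L}(\ba_1(y)-\ba_2(y))>0$. The random variables
\[
\tau^{-1}e^{\tau\Gamma/2}\sup_{0\le y\le L}\Big|\cH(t,\tau^2y)-\tau\ba_1(y)-\log\big(2g_1(0)^2\big)\Big|
\]
are tight as $t\to\infty$.
\end{corollary}

In particular $\tau^{-1}\cH(t,\tau^2\,\cdot)$ converges in law to $\ba_1$, locally uniformly. In this coupling the order-one correction is the same random number at every point of the window.

\smallskip
\noindent{\bf A symplectic network.}
Fix $\theta>0$. Take $n$ complex amplitudes, called modes, with independent standard complex Gaussian initial values $v_1,\dots,v_n$. For $i\le j$, let $z_{ij}$ be independent rotation-invariant points of the unit disc, and put $\rho_{ij}=\rho_{ji}=\sqrt{1-|z_{ij}|^2}$. We take $-\log\rho_{ij}^2$ exponential, with rate $2\theta$ if $i<j$ and rate $\theta$ if $i=j$. Define the crossing of $i<j$ and the reflection of $j$ by
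\begin{equation}\label{net}
(w_i,w_j)\mapsto\rho_{ij}^{-1}\big(w_i+z_{ij}\bar w_j,\ w_j+z_{ij}\bar w_i\big),\qquad
w_j\mapsto\rho_{jj}^{-1}\big(w_j+z_{jj}\bar w_j\big).
\end{equation}
In \emph{sweep} $j$, mode $j$ crosses modes $1,\dots,j-1$ in this order and then reflects. Let $w\in\mathbb C^n$ be the result of sweeps $1,\dots,n$.

To read off the profile away from the wall, we apply an independent lower triangular matrix $b(x)$ defined by
\begin{equation}\label{read}
\dd b=(\dd\beta)\,b+\big(\tfrac18-\tfrac\theta2\big)b\,\dd x,\qquad b(0)=I .
\end{equation}
The matrix $\beta$ is lower triangular with independent entries. Below the diagonal they are standard complex Brownian motions, and $\beta_{jj}=B_j/2$ with $B_j$ a standard real Brownian motion.

The process $\|b(x)w\|^2$ can be computed in two ways. A singular value decomposition gives the gas.

\begin{proposition}\label{exact}
We have $\|b(x)w\|^2=2\sum_{i\le n}|g_i(x)|^2e^{\lambda_i(x)}$, where $\lambda$ and $g$ are as follows. The vector $\lambda(0)$ has density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\prod_ie^{-\theta\lambda_i}$ on $\lambda_1>\dots>\lambda_n>0$, which is a Laguerre orthogonal ensemble (LOE). It evolves by
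\begin{equation}\label{dbm}
\dd\lambda_i=\dd\hat B_i+\Big(\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\theta\Big)\dd x
\end{equation}
with independent Brownian motions $\hat B_i$. The vector $g$ solves \eqref{flow} with $n$ particles, $\tau=1$ and $\lambda$ in place of $\ba$. Its initial value is $g_i(0)=(v_i'+\sqrt{1-e^{-\lambda_i(0)}}\,\bar v_i')/\sqrt2$, with $v'$ a standard complex Gaussian vector. The objects $\lambda$, $v'$ and $H$ are independent.
\end{proposition}

Following the energies $|w_i|^2$ sweep by sweep gives the KPZ equation.

\begin{proposition}\label{kpz}
Let $\theta=(4n/t)^{1/3}$ and $\kappa=(2\theta+1)/(2\theta-1)$. For every $\phi\ge0$ in $C_c([0,\infty))$, as $n\to\infty$,
\[
\kappa^{-2n}\int\phi(x)\|b(x)w\|^2\,\dd x\ \Longrightarrow\ \int\phi(x)Z(t,x)\,\dd x .
\]
\end{proposition}

Theorem \ref{main} follows by taking the edge limit in Proposition \ref{exact}. The weights at the wall are real because a symplectic map stretches only one of each pair of conjugate directions. The repulsion has $\beta=1$ because, up to a unitary factor, the map is encoded by a complex symmetric matrix. The centering arises from $2n\log\kappa=2n/\theta+t/24+o(1)$.

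\smallskip
\noindent{\bf Extensions and Summary.}
The GOE gas is the edge of the singular value spectrum of a linear network whose energy density converges to the critical half-line equation. Together with its singular vectors, it determines the whole profile at a fixed time.

The result is restricted to the critical wall, to narrow wedge data and to one time. For $x>0$ it is a representation in law, and we do not obtain a Fredholm Pfaffian. Criticality enters in Lemma \ref{siegel}, where the ratio $1:2$ of the two exponential rates makes the density factorize. Other boundary parameters would need a new idea at that step.

\newpage
\begin{center}
{\large Supplementary Material for\\ \emph{Coulomb-gas dynamics gives the whole profile of the critical half-line KPZ equation}}
\end{center}

Sections A and B prove Propositions \ref{exact} and \ref{kpz}. Section C treats the edge limit, and Section D completes the proofs. Positive constants $c,C$ never depend on $n$.

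\section{A) Solving the network}

\subsection{A.1) The law at the wall.}

The maps \eqref{net} preserve the form $\Im(w^*w')$. Hence $w=Pv+Q\bar v$, where $P^*P-Q^T\bar Q=I$ and $P^*Q=Q^T\bar P$. It follows that $W=Q\bar P^{-1}$ is symmetric and
\[
I-WW^*=(PP^*)^{-1}.
\]
So $W$ lies in the Siegel disc $\mathcal D_n=\{W=W^T:\ WW^*<I\}$. The next computation is in the spirit of the factorized Hua integrals of \cite{Ner}.

\begin{lemma}\label{siegel}
The matrix $P$ is lower triangular with $P_{jj}=\prod_{i=1}^n\rho_{ij}^{-1}$. The Lebesgue density of $W$ on $\mathcal D_n$ is proportional to $\prod_jP_{jj}^{2j-2\theta}$.
\end{lemma}

\begin{proof}
We use induction on $n$. Let $w'\in\mathbb C^{n-1}$, $P'$ and $W'$ refer to the state before sweep $n$. Write the state after it as $(\hat w,w_n)$, and let $\zeta$ be the amplitude of mode $n$ just before its reflection.

If a crossing sends $(w_i,w_n)$ to $(w_i^+,w_n^+)$, then
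\[
w_i=\rho_{in}w_i^+-z_{in}\bar w_n,\qquad \bar w_n^+=\bar z_{in}w_i^++\rho_{in}\bar w_n .
\]
This is a unitary relation. Composing the $n-1$ crossings shows that $(\hat w,\bar v_n)\mapsto(w',\bar\zeta)$ is unitary. Thus, for some vector $\alpha$ and scalar $\alpha_0$,
\begin{equation}\label{scat}
w'=F^*\hat w+\alpha\bar v_n,\qquad \bar\zeta=\ell^*\hat w+\alpha_0\bar v_n,\qquad \hat w=Fw'+\ell\bar\zeta .
\end{equation}
Here $F^*$ is lower triangular with diagonal entries $\rho_{in}$, and $\ell_i=z_{in}\prod_{i<k<n}\rho_{kn}$. By the first relation, the first $n-1$ rows of $P$ are $((F^*)^{-1}P',0)$. The coefficient of $v_n$ in $w_n$ is $\prod_{i\le n}\rho_{in}^{-1}$. This proves the claim about $P$.

Write $\equiv$ for equality up to a complex-linear function of $v$. Then $W$ is the unique matrix with $w\equiv W\bar w$. Abbreviate $z=z_{nn}$ and $\rho=\rho_{nn}$. By \eqref{scat}, $\bar w'\equiv F^T\bar{\hat w}$ and $\zeta\equiv\ell^T\bar{\hat w}$. The reflection gives $\bar\zeta=\rho\bar w_n-\bar z\zeta$ and $w_n=\rho\zeta+z\bar w_n$. Inserting these relations and $w'\equiv W'\bar w'$ into the last part of \eqref{scat}, we find
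\begin{equation}\label{rec}
W=\begin{pmatrix}FW'F^T-\bar z\,\ell\ell^T&\rho\ell\\ \rho\ell^T&z\end{pmatrix}.
\end{equation}

The last column maps the parameters $(z_{in})_{i\le n}$ bijectively onto the open unit ball. For fixed parameters, the upper left block is an invertible affine function of the symmetric matrix $W'$. The Schur complement of the $(n,n)$ entry of $I-WW^*$ is the inverse of the upper left block of $PP^*$, namely $F(I-W'W'^*)F^*$. This identity is polynomial in $W',\bar W'$, so it holds for all symmetric $W'$. Therefore $W\in\mathcal D_n$ exactly when $W'\in\mathcal D_{n-1}$, and \eqref{rec} is a bijection onto $\mathcal D_n$.

Its Jacobian is block triangular. The last column contributes $\prod_{i\le n}\rho_{in}^{2(i-1)}$, and $W'\mapsto FW'F^T$ contributes $|\det F|^{2n}=\prod_{i<n}\rho_{in}^{2n}$. The densities of $z_{in}$, $i<n$, and of $z_{nn}$ are proportional to $\rho_{in}^{2(2\theta-1)}$ and $\rho_{nn}^{2(\theta-1)}$. By induction, the density of $W$ is proportional to
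\[
\prod_{i<j}\rho_{ij}^{2(2\theta-i-j)}\prod_j\rho_{jj}^{2(\theta-j)}=\prod_jP_{jj}^{2j-2\theta}.\qedhere
\]
\end{proof}

For a positive matrix $A=PP^*$ with lower triangular Cholesky factor $P$, set $\psi(A)=\prod_jP_{jj}^{2j-n-1}$. We use the classical formula for the zero-parameter spherical function of $GL_n(\mathbb C)$ \cite{Hel}. If $A,A'$ are positive and $A'^{-1}A$ has eigenvalues $e^{\lambda_i}$, then
\begin{equation}\label{sph}
\int_{U(n)}\psi(UAU^*)\,\psi(UA'U^*)\,\dd U=\varphi(\lambda):=\prod_{i<j}\frac{\lambda_i-\lambda_j}{2\sinh((\lambda_i-\lambda_j)/2)} .
\end{equation}

Write the Takagi decomposition as $W=U\sqrt{1-e^{-\lambda}}\,U^T$, with $\lambda$ diagonal and the signs of the columns of $U$ chosen uniformly. Then $PP^*=Ue^\lambda U^*$. In these coordinates, Lebesgue measure is proportional to $\prod_{i<j}|e^{-\lambda_i}-e^{-\lambda_j}|\prod_ie^{-\lambda_i}\,\dd\lambda\,\dd U$ \cite{Hua}. By Lemma \ref{siegel}, the pair $(\lambda,U)$ has density proportional to
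\[
\psi(Ue^\lambda U^*)\,e^{-\theta\sum_i\lambda_i}\prod_{i<j}2\sinh\frac{\lambda_i-\lambda_j}2 .
\]
By \eqref{sph} with $A'=I$, the vector $\lambda$ has the stated LOE law. Given $\lambda$, the matrix $U$ has density $\psi(Ue^\lambda U^*)/\varphi(\lambda)$.

The matrix $e^{-\lambda/2}U^*P$ is unitary. So $v'=e^{-\lambda/2}U^*Pv$ is a standard Gaussian vector independent of $(\lambda,U)$. Since $w=Pv+W\overline{Pv}$, we obtain $w=\sqrt2\,Ue^{\lambda/2}g(0)$, with $g(0)$ as in Proposition \ref{exact}.

\subsection{A.2) The evolution away from the wall.}

Put $S=b^*b$ and $X(x)=e^{\lambda/2}U^*S(x)Ue^{\lambda/2}$, so that $\|b(x)w\|^2=2g(0)^*X(x)g(0)$. By It\^o's formula,
\[
\dd S=b^*(\dd\beta+\dd\beta^*)b+b^*\operatorname{diag}\big(n-j+\tfrac12-\theta\big)_{j\le n}\,b\,\dd x,
\]
and $\beta+\beta^*$ is a Hermitian Brownian motion.

Fix $L$ and condition on $\lambda$. Let $\mathbb Q$ be the law under which $U$ is Haar distributed and, independently, each $B_j$ has drift $j-(n+1)/2$. Under $\mathbb Q$,
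\begin{equation}\label{cone}
\dd S=S^{1/2}\,\dd\tilde H\,S^{1/2}+(n/2-\theta)S\,\dd x
\end{equation}
for a Hermitian Brownian motion $\tilde H$. This diffusion is covariant in law under $S\mapsto A^*SA$ for invertible $A$. Hence, under $\mathbb Q$, the process $T=U^*SU$ is independent of $U$, and $X$ solves \eqref{cone} from $e^\lambda$.

We have $b_{jj}^2=e^{B_j-\theta x}$, and $b^{-1}$ is the Cholesky factor of $S^{-1}$. Girsanov's theorem therefore gives, on $[0,L]$,
\[
\frac{\dd\PP}{\dd\mathbb Q}=e^{c_nL}\,\frac{\psi(Ue^\lambda U^*)\,\psi(UT(L)^{-1}U^*)}{\varphi(\lambda)}
\]
with a constant $c_n$. Let $e^{\lambda_i(x)}$ be the eigenvalues of $X(x)$. Integrating out $U$ by \eqref{sph}, we see that the law of $X$ under $\PP$ is its law under $\mathbb Q$ reweighted by $e^{c_nL}\varphi(\lambda(L))/\varphi(\lambda(0))$. This is the ground state transform studied in \cite{ABJ}.

Under $\mathbb Q$, second-order perturbation theory gives, for the eigenvalues and suitably phased unit eigenvectors $o_i$ of $X$,
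\[
\dd\lambda_i=\dd H_{ii}+\Big(\frac12\sum_{j\ne i}\coth\frac{\lambda_i-\lambda_j}2-\theta\Big)\dd x,\qquad
\dd o_i=\sum_{j\ne i}\gamma_{ij}o_j\,\dd H_{ji}-\frac12\sum_{j\ne i}\gamma_{ij}^2o_i\,\dd x .
\]
Here $\gamma_{ij}=1/(2\sinh((\lambda_i-\lambda_j)/2))$, and $H$ is the driving Hermitian Brownian motion in the eigenbasis. The first equation differs from \eqref{dbm} by a bounded drift, so the eigenvalues do not collide. They depend only on the diagonal of $H$. The reweighting adds $\nabla\log\varphi$ to their drift, which produces \eqref{dbm}, and it leaves the off-diagonal entries of $H$ independent of them. Setting $g_i(x)=o_i(x)^*g(0)$ proves Proposition \ref{exact}. \hfill$\square$

\section{B) Details on the convergence to the KPZ equation}

We use the martingale method of \cite{BeGi,CS}. Let $\theta=(4n/t)^{1/3}$ be large, and put
\[
p=\frac1{2\theta+1},\qquad \delta=\frac4{\theta^3}=\frac tn,\qquad s_j=\frac{\kappa^{-j}}\theta,\qquad
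\omega=\frac{\theta+1}{\kappa(\theta-1)}-1=\frac1\theta+O(\theta^{-2}).
\]
After sweep $j$, set $m_j(k)=\theta^{-1}\kappa^{k-2j}|w_{j-k}|^2$ for $0\le k<j$, and $m_j(k)=0$ for other $k\in\mathbb Z$. We write $|m|$ and $\|m\|$ for the norms in $\ell^1(\mathbb Z)$ and $\ell^2(\mathbb Z)$, and
\[
\tilde m(k)=\sum_{l\ge k}p(1-p)^{l-k}m(l),\qquad k\in\mathbb Z .
\]
For $f\in C_b^3(\R)$, put $f_k=f(k/\theta^2)$ and $\langle m,f\rangle=\sum_km(k)f_k$.

\subsection{B.1) One sweep.}

Consider sweep $j$ and write $m=m_{j-1}$. Let $e_k$ be $\theta^{-1}\kappa^{-i-j}|w_j|^2$ just after the crossing with mode $i=j-1-k$. A crossing adds the same amount to both energies, namely
\[
\rho^{-2}\big[|z|^2(|w_i|^2+|w_j|^2)+2\Re(\bar zw_iw_j)\big].
\]
Since $\E|z|^2\rho^{-2}=1/(2\theta-1)$ at a crossing, we have for $0\le k\le j-2$
\begin{equation}\label{sweep}
\begin{gathered}
m_j(k+1)=(1-p)m(k)+pe_{k+1}+D_k,\qquad e_k=(1-p)e_{k+1}+pm(k)+D_k,\\
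e_{j-1}=s_j+D_{j-1},\qquad m_j(0)=(1+\omega)e_0+D_{-1}.
\end{gathered}
\end{equation}
The $D_k=D_{j,k}$ are martingale differences in the order in which the operations are performed, and $D_{j-1}=s_j(|v_j|^2-1)$. Given all earlier operations, a crossing satisfies
\begin{equation}\label{var}
\E D_k^2=\theta^{-1}m(k)e_{k+1}+O(\theta^{-2})\big(m(k)^2+e_{k+1}^2\big).
\end{equation}
Likewise $(\E D_k^4)^{1/2}\le C\theta^{-1}m(k)e_{k+1}+C\theta^{-2}(m(k)^2+e_{k+1}^2)$, and $(\E D_{-1}^4)^{1/2}\le C\theta^{-1}e_0^2$.

Solving the linear recursion \eqref{sweep} gives
\begin{equation}\label{duh}
m_j=\sT m_{j-1}+s_j\nu_{j,j-1}+\sum_{k=-1}^{j-1}D_{j,k}\,\nu_{j,k}.
\end{equation}
The $\nu_{j,k}$ are deterministic positive measures on $[0,j-1]$ of mass at most $3$. For crossings, $\langle\nu_{j,k},f\rangle=2f_k+O(1/\theta)$, while $|\nu_{j,j-1}|=1+O(1/\theta)$. The operator $\sT$ moves mass from $k$ to $\max(k+1-J,0)$ and multiplies the mass arriving at $0$ by $1+\omega$. Here $\PP(J=0)=1-p$ and $\PP(J=l)=p^2(1-p)^{l-1}$ for $l\ge1$.

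The variable $J$ has mean $1$, variance $4\theta$ and third moment $O(\theta^2)$. Also $\PP(J>k)=p(1-p)^k$, and on this event $J-k-1$ is geometric with mean $2\theta$. Taylor's formula gives
\begin{equation}\label{drift}
\langle\sT m-m,f\rangle=\frac\delta2\langle m,f''\rangle+O(\theta^{-4})|m|+\tilde m(0)\Big[\frac{f(0)+2f'(0)}\theta+O(\theta^{-2})\Big].
\end{equation}
The last term selects the boundary parameter $-1/2$.

Take $f=1+2e^{-x}$ on $x\ge0$. The last term of \eqref{drift} is then nonpositive, so $|\sT^lm|\le C|m|$ for $l\le n$. Since $\sum_js_j\to1$, we get $\E|m_n|\le C$. Moreover $|m_j|$ is a submartingale with drift at least $\omega\tilde m_{j-1}(0)$. Hence
\begin{equation}\label{mass}
\max_{j\le n}|m_j|\ \text{is tight},\qquad \sum_{j<n}\E\tilde m_j(0)\le C\theta .
\end{equation}

Let $\E_{j-1}$ denote expectation given the first $j-1$ sweeps. Given also the moduli $|z_{ij}|$, the amplitude of mode $j$ during its crossings is a sum of terms with independent uniform phases. We have $\kappa^{-1}\|\rho_{ij}^{-2}\|_{L^4}\le1-p/2$ and $\||z_{ij}|^2\rho_{ij}^{-2}\|_{L^4}\le Cp$. The inequalities of Khintchine and Minkowski thus give
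\begin{equation}\label{e4}
(\E_{j-1}e_k^4)^{1/4}\le C\sum_{l\ge k}p(1-p/2)^{l-k}m(l)+Cs_j(1-p/2)^{j-1-k}.
\end{equation}
The right side is at most $C(1+|m|)/\theta$. Its square is at most $C\|m\|^2/\theta+Cs_j^2$, and its squares sum to at most $C\|m\|^2+C\theta s_j^2$.

Put $\Delta_j(f)=\sum_kD_{j,k}\langle\nu_{j,k},f\rangle$. Burkholder's inequality and these bounds yield
\begin{equation}\label{lind}
\E_{j-1}\Delta_j(f)^4\le C\theta^{-4}(1+|m|)^4 .
\end{equation}
For the variance, use \eqref{var} and $\E_{j-1}e_{k+1}=\tilde m(k+1)+O(s_j)$. The main term is $4\theta^{-1}\sum_kf_k^2m(k)\tilde m(k+1)$. Square the relation $\tilde m(k)=(1-p)\tilde m(k+1)+pm(k)$, multiply by $f_k^2$ and sum over $\mathbb Z$. This shows that $\sum_kf_k^2m(k)\tilde m(k+1)=\|f\tilde m\|^2+O(\theta^{-1})\|m\|^2$. Therefore
\begin{equation}\label{brk}
\E_{j-1}\Delta_j(f)^2=\frac4\theta\|f\tilde m\|^2+O\Big(\frac{\|m\|^2}{\theta^2}+\frac{s_j(1+|m|)}\theta\Big).
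\end{equation}
With $f=1$, the terms on the right also bound $\sum_k\E_{j-1}D_{j,k}^2$ up to a constant.

\subsection{B.2) Second moment estimates.}

For $h\in(0,1)$, let $\Pi_h$ average over each block $\{k:k/\theta^2\in[ih,(i+1)h)\}$, $i\ge0$.

\begin{lemma}\label{L2}
As $n\to\infty$ with $h$ fixed,
\[
\frac1\theta\sum_{j\le n}\E\|m_j\|^2\le C,\qquad \frac1\theta\sum_{j\le n}\E\|\tilde m_j-\Pi_hm_j\|^2\le Ch+o(1).
\]
\end{lemma}

\begin{proof}
Let $\sT_0$ be $\sT$ with $\omega=0$. Let $u_l=\sT_0^lu_0$ for a probability measure $u_0$ on $\{0,1,\dots\}$, and put $G_l=\sum_{k\ge0}(\tilde u_l(k)-\tilde u_l(k+1))^2$. A noiseless crossing with inputs $a,a'$ lowers the sum of squares by $2p(1-p)(a-a')^2$. Hence
\[
\|u_l\|^2-\|u_{l+1}\|^2=4\theta G_l .
\]
On the half-line, Nash's inequality gives $\|\tilde u_l1_{k\ge0}\|^6\le4G_l$, and $\|u_l-\tilde u_l1_{k\ge0}\|\le G_l^{1/2}/p$. So $G_l\ge c\min(\|u_l\|^6,\theta^{-2}\|u_l\|^2)$. One of the two terms attains the minimum in at least half of the first $l$ steps. It follows that
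\[
\|u_l\|^2\le e^{-cl/\theta}+C(l\theta)^{-1/2},\qquad l\ge1 .
\]
For large $\theta$, both $\|\tilde u_l\|^2$ and $\|\Pi_hu_l\|^2$ are at most $\min(p,\|u_l\|^2)$. Consequently
\begin{equation}\label{ker1}
\frac1\theta\sum_{l\le n}\|u_l\|^2\le C,\qquad \frac1\theta\sum_{l\le h^2\theta^3}\big(\|\tilde u_l\|^2+\|\Pi_hu_l\|^2\big)\le Ch+o(1).
\end{equation}
For later times we have $\sum_{l>h^2\theta^3}G_l\le C/(h\theta^3)$. The Poincar\'e inequality on blocks bounds the part of $\|\tilde u_l-\Pi_hu_l\|^2$ with $k\ge0$ by $Ch^2\theta^4G_l$. The part with $k<0$ is at most $\tilde u_l(0)^2/p\le C\theta\|u_l\|G_l^{1/2}$. Summing over $l$,
\begin{equation}\label{ker2}
\frac1\theta\sum_{l\le n}\|\tilde u_l-\Pi_hu_l\|^2\le Ch+o(1).
\end{equation}
These bounds are uniform in $u_0$. Now $\sT^lu_0=\sT_0^lu_0+\sum_{i\le l}\alpha_i\sT_0^{l-i}\delta_0$, with $\alpha_i\ge0$ and $\sum_{i\le n}\alpha_i=|\sT^nu_0|-1\le C$. By the triangle inequality, \eqref{ker1} and \eqref{ker2} also hold for $u_l=\sT^lu_0$.

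For a linear map $A$ and $\Lambda>0$, set
\[
\mathsf c(A)=\sup_{u_0}\frac1\theta\sum_{l\le n}e^{-\Lambda l\delta}\|A\sT^lu_0\|^2,\qquad \mathsf D=\sum_{j\le n}e^{-\Lambda j\delta}\sum_k\E D_{j,k}^2<\infty .
\]
Iterate \eqref{duh}. Orthogonality of the $D_{j,k}$, and Jensen's inequality for the source terms, give
\begin{equation}\label{orth}
\frac1\theta\sum_{j\le n}e^{-\Lambda j\delta}\E\|Am_j\|^2\le C\,\mathsf c(A)(1+\mathsf D).
\end{equation}
Together with the remark after \eqref{brk}, this yields
\[
\mathsf D\le C\big(\mathsf c(m\mapsto\tilde m)+\theta^{-1}\big)(1+\mathsf D)+o(1).
\]
By \eqref{ker1}, the coefficient of $1+\mathsf D$ is below $1/2$ for a large fixed $\Lambda$ and all large $\theta$. So $\mathsf D$ is bounded, and the lemma follows from \eqref{ker1}--\eqref{orth}.
\end{proof}

\subsection{B.3) Identifying the limit.}

Let $Z^n(r)=\sum_km_{\lfloor r/\delta\rfloor}(k)\delta_{k/\theta^2}$ for $r\le t$. Take a compactly supported $f\in C_b^3$ with $f'(0)=-f(0)/2$. By \eqref{duh}--\eqref{mass}, in probability and locally uniformly in $r>0$,
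\[
\langle Z^n(r),f\rangle=f(0)+\frac12\int_0^r\langle Z^n(r'),f''\rangle\,\dd r'+M^n_f(r)+o(1),\qquad M_f^n(r)=\sum_{j\le r/\delta}\Delta_j(f).
\]
The term $f(0)$ arises because $\sum_js_j\to1$, with a vanishing contribution from $j>\theta^{3/2}$.

Let $\Pi_hZ^n$ be the step function obtained by averaging $Z^n$ over the intervals $[ih,(i+1)h)$. By \eqref{brk} and Lemma \ref{L2}, the predictable bracket satisfies
\begin{equation}\label{repl}
\E\sup_{r\le t}\Big|\langle M_f^n\rangle_r-\int_0^r\!\!\int f^2(\Pi_hZ^n)^2\,\dd x\,\dd r'\Big|\le C\sqrt h+o(1).
\end{equation}
For fixed $h$, the double integral is Lipschitz in $r$ with a tight constant, by \eqref{mass}. So the brackets are tight with continuous limit points. By \eqref{lind}, $\sum_j\E_{j-1}\Delta_j(f)^4\to0$ in probability. The standard martingale limit theorems \cite{JS} now show that $M^n_f$ is tight, and that its limit points are continuous local martingales with the limiting brackets. Hence $Z^n$ is tight as a measure-valued process on $(0,t]$ for the vague topology, with continuous limit points.

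By Lemma \ref{L2}, $\Pi_hZ^n$ is bounded in $L^2(\Omega\times[0,t]\times\R_+)$, uniformly in $h$ as $n\to\infty$. Every limit point thus has a density $Z^\infty$ in this space. Letting $h\to0$ in \eqref{repl} identifies the limiting bracket as $\int_0^r\int f^2(Z^\infty)^2$.

The representation theorem for martingale measures \cite{KS} supplies a white noise for which $Z^\infty$ is a weak solution of \eqref{SHE}. Testing against the Robin heat kernel shows that it is a mild solution. If $d$ is the difference of two mild solutions in the above $L^2$ space, then
\[
\E\|d(r)\|_{L^2}^2\le C\int_0^r(r-r')^{-1/2}\,\E\|d(r')\|_{L^2}^2\,\dd r',
\]
so $d=0$. The solution $Z$ belongs to this space \cite{Parekh}. We conclude that
\begin{equation}\label{conv}
Z^n(t)\Longrightarrow Z(t,x)\,\dd x .
\end{equation}

\subsection{B.4) Reading off the profile.}

Let $\phi\ge0$ be continuous and supported in $[0,L]$, and write $m=m_n$. In view of \eqref{conv}, it remains to prove that
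\begin{equation}\label{ro}
\kappa^{-2n}\int\phi\,\|bw\|^2\,\dd x-\langle m,\phi\rangle\to0\quad\text{in probability}.
\end{equation}
All expectations in this subsection are conditional on $w$.

Set $Y_j=\kappa^{-n-j}|(bw)_j|^2$, $R_0=0$ and $R_j=\kappa^{-1}R_{j-1}+Y_j$. Then $R_n=\kappa^{-2n}\|bw\|^2$ and $Y_j(0)=\theta m(n-j)$. With $\theta'=\theta-1/2$, equation \eqref{read} gives
\[
\dd Y_j=(\kappa^{-1}R_{j-1}-\theta'Y_j)\,\dd x+\dd N_j,\qquad \dd\langle N_j\rangle=(Y_j^2+2\kappa^{-1}Y_jR_{j-1})\,\dd x,
\]
where the $N_j$ are orthogonal martingales. Let $\mathsf e$ be the exponential density of rate $\theta'$. Since $\kappa=1+1/\theta'$, the measure $\pi=\kappa^{-1}(\delta_0+\mathsf e/\theta')$ is a probability measure. With $q_k=\pi^{*k}*\mathsf e$, we obtain
\begin{equation}\label{Rj}
R_j=\frac1{\theta'}\sum_{i\le j}q_{j-i}*\big(\theta m(n-i)\delta_0+\dd N_i\big).
\end{equation}
The density $q_k$ has mean $k/(\theta^2-1/4)+1/\theta'$ and variance at most $C(k+\theta)\theta^{-3}$. So $\int\phi q_k-\phi(k/\theta^2)\to0$ uniformly in $k$, and
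\[
\E\int\phi R_n=\langle m,\phi\rangle+o(1)|m|.
\]
Apply this to the part of $w$ carried by positions $k>(L+1)\theta^2$: its contribution vanishes. Since $bw$ is linear in $w$, the triangle inequality in $L^2(\phi\,\dd x)$ lets us discard that part. After doing so, $\|m\|\to0$ in probability, because the limit in \eqref{conv} has no atoms. Only $O(\theta^2)$ indices $j$ remain.

Put $V=\theta^{-2}\sum_j\E\langle N_j\rangle_L$, which is finite, and let $\|\cdot\|_2$ be the norm of $L^2[0,L]$. The equation for $Y_j$ gives
\[
\E\|Y_j\|_2^2\le C\theta^{-2}\E\|R_{j-1}\|_2^2+C\theta^{-1}\big(Y_j(0)^2+\E\langle N_j\rangle_L\big).
\]
Also $\langle N_j\rangle_L\le(1+\epsilon\theta)\|Y_j\|_2^2+(\epsilon\theta)^{-1}\|R_{j-1}\|_2^2$. Choosing $\epsilon$ small, we get
\[
V\le C\theta^{-3}\sum_j\E\|R_j\|_2^2+C\|m\|^2 .
\]
The density $q_k$ is a binomial mixture of the gamma densities $\mathsf e^{*(l+1)}$, which are bounded by $\theta/\sqrt{l+1}$. Hence $\|q_k\|_2^2\le\|q_k\|_\infty\le C\theta^{3/2}(k+1)^{-1/2}$. By \eqref{Rj}, $\theta^{-3}\sum_j\E\|R_j\|_2^2\le C\theta^{-1/2}(|m|^2+V)$. Thus $V\to0$ in probability. The conditional variance of $\int\phi R_n$ is at most $CV$. This proves \eqref{ro} and Proposition \ref{kpz}. \hfill$\square$

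\section{C) Details on the edge limit}

Put $a_i(y)=\tau^{-1}(\lambda_i(\tau^2y)-2n/\theta)$. This process solves \eqref{dbm} with $\theta$ replaced by $\vartheta=(2n)^{1/3}$, and its law does not depend on $t$. In the variable $y$, the weights solve the $n$-particle version of \eqref{flow}. The expression under the limit in \eqref{gas} also solves \eqref{dbm}, with $\vartheta=n^{1/3}$. We treat the two cases together, through the function
\[
\cS_y(z)=\sum_j\frac1{z-a_j(y)}-\vartheta,\qquad \Im z>0 .
\]
We suppress the dependence on $n$.

\subsection{C.1) The initial data.}

In both cases $a(0)$ converges in law, coordinatewise, to the GOE Airy point process \cite{RRV}. Let $N(a)$ count the initial points above $a$, and let $\bar N(a)$ be its Marchenko--Pastur or semicircle approximation. Then $\bar N(a)\le C|a|^{3/2}$, and $\bar N(a)=0$ for $a\ge0$. The corresponding approximations of $\cS_0$ are
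\[
-\vartheta\sqrt{\frac z{z+\vartheta^2}}\qquad\text{and}\qquad \frac{z-\sqrt{z(z+4\vartheta^2)}}{2\vartheta}.
\]
Both converge to $-\sqrt z$, and both are bounded by $\sqrt2\,|z|(\Im z)^{-1/2}$.

We use three known facts.
\begin{itemize}
\item Every second point in the union of two independent copies of our LOE forms a square Laguerre unitary ensemble. Likewise, two independent GOEs of sizes $n$ and $n+1$ give a GUE \cite{FR}. (By interlacing, the change of size alters counts by at most one.)
\item For these unitary ensembles, the mean count is $\bar N+O(1)$, uniformly \cite{GT}.
\item Their counts are sums of independent Bernoulli variables, since they are determinantal with Hermitian kernels.
\end{itemize}
It follows that $\|N(a)-\bar N(a)\|_{L^q}\le C_q(1+\bar N(a))^{1/2}$ for all $q$. Take a union bound over the points where $\bar N$ is an integer, and use monotonicity in between. This gives $|N(a)-\bar N(a)|\le K_n(1+|a|)^{0.9}$ for all $a$, with $K_n$ tight.

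The function $\cS_0$ differs from its approximation by $\int(N-\bar N)(a)(z-a)^{-2}\dd a$. By Skorokhod's theorem along subsequences, and after conditioning, we may therefore assume that the initial data are deterministic and satisfy:
\begin{itemize}
\item[(H)] the points $a_i(0)$ converge to distinct limits, $\cS_0$ converges pointwise, and $|\cS_0(z)|\le K|z|(\Im z)^{-1/2}$ for $\Im z\ge1$.
\end{itemize}
By dominated convergence, the limit of $\cS_0$ is the same function of the Airy points in the two cases.

\subsection{C.2) The curves.}

The following lemma uses the method of characteristics, as in \cite{HL}.

\begin{lemma}\label{char}
Assume (H). For all $L,\epsilon>0$ there is $K'$ such that, for every $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{Sb}
|\cS_y(a+\ii)|\le K'(1+|a|)\qquad\text{for all } a\in\R,\ y\le L .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives $\dd\cS_y=-\cS_y\cS_y'\,\dd y+\sum_j(z-a_j)^{-2}\dd\hat B_j$. Let $\dot z_y=\cS_y(z_y)$ with $z_0=z$, and let $\eta_y=\Im z_y$. Then $\dot\eta_y=-\eta_y\sum_j|z_y-a_j|^{-2}$. Until $\eta_y$ reaches $1$, the process $\cS_y(z_y)-\cS_0(z)$ is a martingale whose total bracket is at most $\int\eta^{-3}|\dot\eta|\le1/2$.

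Choose a countable set in $\{\Im z\ge2\}$, of polynomial growth, that comes within $1/(10|z|)$ of every point $z$ of this half-plane. By Gaussian tail bounds there is $K_1$ such that, with probability $1-\epsilon$, the martingale started from each point $z$ of the set stays below $K_1|z|^{1/2}$ in modulus.

Fix $y\le L$ and a point $\zeta$ with $\Im\zeta=\eta_*$, a large constant. The inverse flow $\Psi$ from time $y$ to time $0$ is univalent on the upper half-plane. Since $|\cS_y'(z_y)|\le-\dot\eta_y/\eta_y$, we have $|\Psi'(\zeta)|\ge\eta_*/\Im\Psi(\zeta)$. By Koebe's quarter theorem, some point $z$ of our set satisfies $|z_y-\zeta|\le1$. Along its trajectory, $|\cS|\le(K+K_1)|z|(\eta_*-1)^{-1/2}$. For $\eta_*$ large this forces $|z_y-z|\le|z|/2$. Hence $|z|\le4|\zeta|$ and $|\cS_y(z_y)|\le C|\zeta|$.

Finally $|\cS_y'(z)|\le|\cS_y(z)|/\Im z$. So $|\cS_y|$ changes by a bounded factor between $z_y$ and $\Re\zeta+\ii$.
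\end{proof}

In the estimates below, all processes are stopped when \eqref{Sb} first fails, and constants may depend on $K'$ and $L$. The imaginary part of \eqref{Sb} reads
\begin{equation}\label{count}
\sum_j\frac1{1+(a-a_j)^2}\le K'(1+|a|).
\end{equation}
With $d_{ij}=a_i-a_j$, the drift of $\sum_if(a_i)$ is
\begin{equation}\label{lin}
\sum_if'(a_i)\Re\cS_y(a_i+\ii)+\frac12\sum_{i,j}\frac{f'(a_i)-f'(a_j)}{d_{ij}(1+d_{ij}^2)},
\end{equation}
where the diagonal terms mean $f''(a_i)$. Take a smooth $f\ge0$ that vanishes for $a\le0$ and equals $a^2$ for $a\ge1$. Then \eqref{lin} is at most $C(1+\sum_if(a_i))$, so $\max_{y\le L}a_1(y)$ is tight. Together with \eqref{count}, this shows that, outside an event of arbitrarily small probability,
\begin{equation}\label{decay}
a_j(y)\le C-c\sqrt j\qquad\text{for all } j \text{ and } y\le L .
\end{equation}

Given the curves, let $I(y)$ be the random walk on $\{1,\dots,n\}$ with jump rates $\gamma_{ij}^2$. Write $\PP_j$ for the law when it starts from $j$. The rates are symmetric, so counting measure is invariant.

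\begin{lemma}\label{lyap}
Let $f(a)=(1+a^2)^r$ with $r=1$ or $r=-2$. There is $\Lambda$, independent of $n$, such that the stopped processes
\[
e^{-\Lambda y}f(a_{I(y)}(y))\qquad\text{and}\qquad e^{-\Lambda y}\sum_if(a_i(y))|g_i(y)|^2
\]
are supermartingales. For $\tau\ge1$ one can take $\Lambda\le C\tau$.
\end{lemma}

\begin{proof}
Set
\[
\mathcal G_i=\frac12f''(a_i)+f'(a_i)\Big(\sum_{j\ne i}\frac1{d_{ij}}-\vartheta\Big)+\sum_{j\ne i}\gamma_{ij}^2\big(f(a_j)-f(a_i)\big).
\]
The drift of $|g_i|^2$ is $\sum_j\gamma_{ij}^2(|g_j|^2-|g_i|^2)$. So, without the factor $e^{-\Lambda y}$, the two processes have drifts $\mathcal G_I$ and $\sum_i\mathcal G_i|g_i|^2$. It suffices to prove $\mathcal G_i\le\Lambda f(a_i)$.

Write $d=d_{ij}$. By Taylor's formula,
\[
|f(a_j)-f(a_i)+d\,f'(a_i)|\le Cd^2(1+d^2)^3\frac{f(a_i)}{1+a_i^2}.
\]
At short distances, the jumps cancel the singular repulsion:
\[
\Big|\frac1d-\gamma_{ij}^2d-\frac d{1+d^2}\Big|+\gamma_{ij}^2d^2(1+d^2)^3\le\frac{C_\tau}{1+d^2},
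\]
with $C_\tau\le C\tau$ for $\tau\ge1$. Hence $\mathcal G_i\le C(1+C_\tau)f(a_i)\,(1+|\cS_y(a_i+\ii)|)/(1+|a_i|)$, and \eqref{Sb} finishes the proof.
\end{proof}

By the case $r=1$, the position $a_I$ of a walk started from a fixed index leaves $[-R,R]$ before time $L$ with probability $O(R^{-2})$. So for large $R$, with high probability, each of the walks started from $1,\dots,2i$ stays there with conditional probability at least $1/2$. By invariance of counting measure, at least $i$ curves then lie in $[-R,R]$ at every time. Thus $\min_{y\le L}a_i(y)$ is tight.

For $f\in C_c^\infty$, the drift \eqref{lin} and the bracket density of $\sum_if(a_i)$ are bounded. These linear statistics are therefore tight in $C[0,L]$. Combined with the upper and lower bounds, this gives tightness of each curve $a_i$.

We next show that the limit depends only on the limits in (H). By \cite{KT}, Dyson's process from distinct deterministic points is determinantal. After the drift is absorbed by a conjugation, its kernel at times $y,y'>0$ is
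\[
\E\oint\frac{\dd z}{2\pi\ii}\,\mathsf p_y(a-z)\,\frac{\Phi(\zeta)/\Phi(z)-1}{\zeta-z}-1_{y>y'}\,\mathsf p_{y-y'}(a-a'),\qquad \Phi(z)=e^{-\vartheta z}\prod_j(z-a_j(0)).
\]
Here $\mathsf p$ is the heat kernel, and $\zeta=a'+\ii\sqrt{y'}\mathcal N$ with $\mathcal N$ a standard real Gaussian. The contour encloses the zeros of $\Phi$, and we take it to be the two lines $\Im z=\pm\eta$.

We have $\Phi'/\Phi=\cS_0$. So (H) gives $\big|\log|\Phi(z)/\Phi(\ii\eta)|\big|\le2K\eta^{-1/2}|z|^2$ for $|\Im z|\ge\eta$. Between the lines, $|\Phi(\zeta)|\le|\Phi(\Re\zeta+\ii\eta)|$. For $\eta$ large the Gaussian factors dominate. The kernel thus converges locally uniformly to a limit determined by $\lim\cS_0$.

It follows that the curves converge in law, and that the limiting points are distinct at each fixed time. Dyson's process has the non-intersecting Brownian Gibbs property. By \cite{CH}, a limit of such ensembles whose points are distinct at each fixed time is itself non-intersecting. This applies on $y>0$, and (H) covers $y=0$. Undoing the conditioning, we have shown that the limit \eqref{gas} exists with the stated properties, and that the curves of Proposition \ref{exact} have the same limit $\ba$. The limit inherits \eqref{decay}, with random constants.

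\subsection{C.3) The weights.}

We work conditionally on the curves, of which there may be $n$ or infinitely many. By \eqref{decay}, $\sum_j\gamma_{ij}^2$ is locally bounded in $y$ for each $i$.

Let $g^M$ solve \eqref{flow} for $i\le M$ from the given initial values, with $g_j^M=0$ for $j>M$. Let $\pi^M$ solve
\begin{equation}\label{heat}
\dot\pi_i=\sum_{j\ne i}\gamma_{ij}^2(\pi_j-\pi_i),\qquad i\le M,
\end{equation}
with $\pi_i^M(0)=1$ for $i\le M$ and $\pi_j^M=0$ for $j>M$. The second moments of $g^M$ also solve \eqref{heat}, so they are at most $1$.

Suppose $g$ satisfies \eqref{flow} for $i\le M$, has the same initial values there, and has all second moments at most $C_0$. Then $\E|g_i-g_i^M|^2$ solves \eqref{heat} with zero initial data and exterior values at most $C_0$. The maximum principle gives
\begin{equation}\label{cmp}
\E\big[|g_i(y)-g_i^M(y)|^2\,\big|\,\text{curves}\big]\le C_0\big(1-\pi_i^M(y)\big).
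\end{equation}

For finite $n$, $\pi_i^M(y)$ is the mass at $i$ of the walks that have stayed in $\{1,\dots,M\}$, when one walk starts from each index. Hence, for any $M'$,
\[
1-\pi_i^M(y)\le\sum_{j\le M'}\PP_j\Big(\max_{[0,L]}I>M\,\Big|\,a\Big)+\sum_{j>M'}\PP_j\big(I(y)=i\,\big|\,a\big).
\]
Restrict to the event that \eqref{Sb} and \eqref{decay} hold and $|a_i(y)|\le R$. By Lemma \ref{lyap} with $r=1$, the first sum has expectation at most $C_{M'}/M$. With $r=-2$, the second sum has expectation at most $C_R\sum_{j>M'}(1+a_j(0)^2)^{-2}\le C_R/M'$. Therefore
\begin{equation}\label{nonexp}
\lim_{M\to\infty}\limsup_{n\to\infty}\E\big[1-\pi_i^M(y)\big]=0 .
\end{equation}

Couple all the systems so that the curves converge almost surely and $H$ and $v'$ are shared. Since $\lambda_i(0)\to\infty$, the initial values converge to $\sqrt2\Re v_i'$, which are independent standard real Gaussians. By non-intersection and \eqref{decay}, each coefficient $\gamma_{ij}$ and each sum $\sum_j\gamma_{ij}^2$ converges uniformly on $[0,L]$, in probability. So $g^M$ and $\pi^M$ converge for fixed $M$. By \eqref{nonexp}, in the infinite system $\pi_i^M(y)\uparrow1$ as $M\to\infty$. This holds for all $y$ at once, because $\pi_i^M$ is locally Lipschitz in $y$ uniformly in $M$.

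Now apply \eqref{cmp} three times. With $g=g^{M'}$, $M'>M$, it shows that $g^M$ is Cauchy. The limit has second moments at most $1$ and solves \eqref{flow}, so it has a continuous version. With $g$ any solution in the class of Theorem \ref{main}, it gives uniqueness. With $g$ the $n$-particle solution, it shows by \eqref{nonexp} that each $n$-particle coordinate $g_i$ converges in probability to its infinite counterpart, both at fixed $y$ and in $L^2[0,L]$.

Finally, Lemma \ref{lyap} and the maximal inequality control $\sum_i(1+a_i^2)^{-2}|g_i|^2$ uniformly on $[0,L]$. We pass to the limit at finitely many times and indices, and then use continuity. For every $\epsilon>0$ we obtain a constant $K''$, independent of $\tau\ge1$, such that
\begin{equation}\label{sup}
\PP\Big(\sup_{y\le L}\sum_i\frac{|g_i(y)|^2}{(1+\ba_i(y)^2)^2}>e^{K''\tau}\Big)\le\epsilon .
\end{equation}
For $\tau<1$, the same argument shows that the supremum is almost surely finite.

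\section{D) Details in deriving Theorem \ref{main} and Corollary \ref{long}}

\begin{proof}[Proof of Theorem \ref{main}]
Existence and uniqueness for \eqref{flow} were proved in C.3. The series in \eqref{id} converges locally uniformly by \eqref{decay} and \eqref{sup}.

We have $\log\kappa=\theta^{-1}+\theta^{-3}/12+O(\theta^{-5})$ and $n=t\theta^3/4$. Proposition \ref{exact} therefore gives
\[
\kappa^{-2n}\|b(\tau^2y)w\|^2=2e^{-t/24+o(1)}\sum_{i\le n}|g_i(y)|^2e^{\tau a_i(y)} .
\]
Integrate both sides against a continuous, compactly supported $\phi\ge0$. By C.2 and C.3, any fixed number of terms on the right converge jointly. The remaining terms are uniformly small in probability, by \eqref{decay} and $\E[|g_i|^2\,|\,a]\le1$. By Proposition \ref{kpz}, the left side converges in law to $\int\phi(y)Z(t,\tau^2y)\,\dd y$.

The two sides of \eqref{id}, viewed as random measures, thus have the same Laplace functional. Both are continuous functions, so they have the same law in $C([0,\infty))$.
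\end{proof}

\begin{proof}[Proof of Corollary \ref{long}]
Use the same $\ba$, $g(0)$ and $H$ for all $\tau\ge1$, and put $\Lambda_i=\int_0^L\sum_j\gamma_{ij}^2\,\dd y$. By \eqref{flow} and Doob's inequality,
\[
\E\Big[\sup_{y\le L}|g_i(y)-g_i(0)|^2\,\Big|\,\ba\Big]\le C(\Lambda_i+\Lambda_i^2).
\]
Each $\Lambda_i$ is finite and decreases with $\tau$, so $\sup_{y\le L}|g_i|$ is tight for every fixed $i$. By \eqref{decay}, $\Lambda_1\le C(\ba)\tau^2e^{-\tau\Gamma}$. Hence $\tau^{-1}e^{\tau\Gamma/2}\sup_{y\le L}|g_1(y)-g_1(0)|$ is tight.

By \eqref{sup}, with probability at least $1-\epsilon$, the terms of \eqref{id} with $\ba_i(y)<-R$ add up to at most $2e^{K''\tau}\sup_{a<-R}(1+a^2)^2e^{\tau a}$. For a large $R$ independent of $\tau$, this is below $e^{\tau\min_{[0,L]}\ba_2}$ with probability at least $1-\epsilon$. Only finitely many curves reach $[-R,\infty)$ on $[0,L]$. Consequently
\[
e^{\tau\Gamma}\sup_{y\le L}\sum_{i\ge2}|g_i(y)|^2e^{\tau(\ba_i(y)-\ba_1(y))}
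\]
is tight.

It follows that $e^{\cH(t,\tau^2y)-\tau\ba_1(y)}$ differs from $2g_1(0)^2$, uniformly on $[0,L]$, by $\tau e^{-\tau\Gamma/2}$ times a tight variable. Since $g_1(0)\ne0$ almost surely, taking logarithms completes the proof.
\end{proof}

\end{document}
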